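# Excess Divergence: Sharpening the On-Policy Guarantee for Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (SD) is fast when a large target model accepts most of the tokens proposed by a small draft model. For outputs of length $T$, the DistillSpec theorem of Zhou et al. bounds the rejection rate by $T\epsilon$, where $\epsilon$ is the total variation loss on the draft's own samples. We show that the factor $T$ is needed only for part of the error. With the same data and no further assumption, the rejection rate is at most $5\epsilon+33T\epsilon'$. Here $\epsilon'\le\epsilon$ is a second-order loss. It is zero when the relative errors of the token probabilities have root mean square below $c/\sqrt{T\log T}$ and maximum below $c/\log T$. The bound improves on DistillSpec by a factor of up to order $T$, and on the Hellinger chain rule by a factor of up to order $\sqrt{T/\log T}$. Both thresholds have optimal order. More generally, a single sum of squares decides which symmetric divergences of size $O(T)$ bound the rejection rate up to a constant. The necessity of this criterion extends to arbitrary token-level losses.

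## 1 Introduction

Sampling from a large language model takes one forward pass per token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves passes by letting a small draft model propose tokens that the large target model checks together. The output distribution is unchanged, and the saving is governed by the acceptance rate $\alpha$.

DistillSpec (Zhou et al., 2024) raises $\alpha$ by distilling the target into the draft on *on-policy* data, meaning sequences sampled from the draft. Such data are cheap, but during SD the draft must continue prefixes that follow the target's distribution. Theorem 4.1 of Zhou et al. accounts for this shift. For outputs of length $T$, it states that an on-policy total variation loss $\epsilon$ implies $1-\alpha\le T\epsilon$.

That bound charges every error as if it could spoil the rest of the output. In this work we determine which errors must be charged in this way, and by how much. Our contributions are:

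(i) We prove $1-\alpha\le5\epsilon+33T\epsilon'$, where $\epsilon'$ is the on-policy value of an *excess divergence* that ignores small errors (Theorem 4.1). The theorem allows variable lengths and contains the bound $T\epsilon$. It also repairs the variable-length statement of Zhou et al., which fails as printed (Proposition 4.2).

(ii) For symmetric divergences of size $O(T)$, we determine the logarithm of the best constant in such a guarantee, up to universal constants (Theorem 4.3).

(iii) We show that both terms of our bound, and both thresholds in the excess divergence, have optimal order (Corollary 4.4).

## 2 Related Work

**Theory of SD.** Leviathan et al. (2023) identify the rejection probability of a token with a total variation distance, and Yin et al. (2024) give the expected number of rejections over a sequence. Sharma (2026) derives KL certificates for greedy and relaxed acceptance rules. These results take as input the divergence at the prefixes met during decoding. The closest earlier result is that of Zhou et al. (2024), which starts from the draft's prefixes. We adopt its setting.

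**Distribution shift in distillation.** On-policy training has its roots in imitation learning (Ross et al., 2011) and was developed for language models by Agarwal et al. (2024), among others. Yao et al. (2026) analyze its generalization. The strongest general tool we know for our question is the approximate chain rule for squared Hellinger distance (Jayram, 2009; Foster et al., 2024, Lemma D.2). Combined with a standard change of measure, it gives
$$1-\alpha=O(\epsilon+T\epsilon_\Delta),\tag{1}$$
where $\epsilon_\Delta$ is the on-policy Le Cam divergence (§3). We regard (1) as known and use it as a second baseline. Chen et al. (2025) bound likelihood-ratio tails by a stopped KL divergence, but their average is over the data distribution, which here is the target.

**Composition in differential privacy.** The scale $1/\sqrt{T\log T}$ is familiar from advanced composition (Dwork et al., 2010). Its adaptive versions (Rogers et al., 2016; Whitehouse et al., 2023) use budgets along each trajectory and allow an additive failure probability. Our hypothesis is only an average under the draft, and our conclusion has no additive term. We borrow the hockey-stick divergence and the exponential potential from this literature. Our use of many scales is related to stitching (Howard et al., 2021), and our lower bound is related to the stopping adversary of Rogers et al. (2016).

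## 3 Background: Acceptance Rate and On-Policy Loss

**Notation.** The vocabulary is finite and contains an end-of-sequence token (EOS) and at least three other tokens, called $0,1,2$. An output $y$ has length $|y|\le T$, counting EOS, where $T\ge2$. After EOS, both models pad with the same fixed token.

Fix an input $x$. For a prefix $s$, let $P(s)$ and $Q(s)$ be its probabilities under the target and the draft, and let $p_s$ and $q_s$ be their next-token distributions. Let $L_p(x)$ be the expected length of the target's output. A pair of models has *fixed length* if neither emits EOS.

**Relative errors.** For distributions $p,q$ and a token $v$, put
$$m_v=\frac{p_v+q_v}{2},\qquad u_v=\frac{|p_v-q_v|}{p_v+q_v},$$
with $u_v=0$ when $m_v=0$. The total variation distance and the Le Cam divergence are
$$\mathrm{TV}(p,q)=\sum_v m_vu_v,\qquad \Delta(p,q)=\sum_v m_vu_v^2 .$$
The latter is within constant factors of the squared Hellinger and Jensen–Shannon divergences.

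**Efficiency measure: acceptance rate.** SD keeps a proposal $v\sim q_s$ with probability $\min\{1,p_s(v)/q_s(v)\}$. Otherwise it resamples in proportion to $(p_s-q_s)_+$. By Eq. 3 of Zhou et al. (2024), the sequence-level acceptance rate satisfies
$$1-\alpha(x)=\frac{R}{L_p(x)},\qquad R=\sum_{|s|<T}P(s)\,\mathrm{TV}(p_s,q_s).\tag{2}$$

**Training measure: on-policy loss.** A *token-level loss* is any function $D(p,q)\ge0$ with $D(p,p)=0$. It may depend on $T$. Its on-policy value is
$$\epsilon_D(x)=\mathbb E_{y\sim Q}\Big[\frac1{|y|}\sum_{t=1}^{|y|}D(p_{y_{<t}},q_{y_{<t}})\Big].$$
We write $\epsilon(x)$ for $\epsilon_{\mathrm{TV}}(x)$, and we omit $x$ to denote the average over inputs. We have
$$S_D:=\sum_{|s|<T}Q(s)\,D(p_s,q_s)\le T\epsilon_D(x),\tag{3}$$
with equality for fixed-length pairs.

## 4 Excess Divergence: On-Policy Guarantees for Speculative Decoding

**Errors that do not compound.** For $\theta\in(0,1]$, set
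$$a=\frac{\theta}{4\ln T},\qquad \eta=\frac{\theta}{3\sqrt{T\ln T}},$$
and define the *excess divergence*
$$\Delta_\theta(p,q)=\Big(\sum_{u_v\le a}m_vu_v^2-\eta^2\Big)_{+}+\sum_{u_v>a}m_vu_v^2 .$$
Then $\Delta_\theta\le\Delta\le\mathrm{TV}$. Let $\epsilon_\theta(x)$ be its on-policy value. It is computed from the same samples and logits as $\epsilon(x)$.

**Theorem 4.1.** *For every target, draft, input $x$ and $\theta\in(0,1]$,*
$$1-\alpha(x)\le\frac{T}{L_p(x)}\min\left\{T\epsilon(x),\ e^{3\theta}\Big[\Big(1+\frac{3}{2\ln T}\Big)\epsilon(x)+\frac{4T}{\theta}\epsilon_\theta(x)\Big]\right\}.\tag{4}$$
*In particular, if all target outputs have length $T$, then*
$$\mathbb E_x[\alpha(x)]\ge1-5\epsilon-33\,T\epsilon_{1/3}.\tag{5}$$

The proof is in Appendix A.2. It tracks the amount by which the target's probability of a prefix exceeds a threshold times the draft's probability. We draw the threshold at random, so that one token changes this amount only to second order. We also raise the threshold slowly with time. For a suitable density of thresholds, the rise cancels the second-order effect of small errors, apart from a remainder that the first-order loss covers.

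**Total variation alone.** The first entry of the minimum in (4) is half the per-input bound derived in the appendix of Zhou et al. It cannot be improved using $\epsilon$ alone. When it is averaged over inputs, the factor $T/L_p(x)$ must stay in the same expectation as $\epsilon(x)$.

**Proposition 4.2.** *(a) For each $\epsilon\le1/T$, some fixed-length pair has $1-\alpha=T\epsilon$.*

*(b) For each $T\ge4$, there are models and inputs that violate the inequality $\mathbb E_x[\alpha(x)]\ge1-T\,\mathbb E_x[T/L_p(x)]\,\epsilon$ stated by Zhou et al.*

**Choice of divergence.** We now ask which other losses could replace the one in (5). Let $\kappa(D)$ be the least constant such that $1-\alpha(x)\le\kappa(D)\,\epsilon_D(x)$ for all fixed-length pairs. For example, $\kappa(\mathrm{TV})=T$.

For $u\in[0,1]$, let $p^u$ and $q^u$ be the distributions on $\{0,1\}$ that give token $1$ probabilities $(1+u)/2$ and $(1-u)/2$. The *profile* of $D$ is $\phi(u)=D(p^u,q^u)$. Conversely, each profile is realized by the loss
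$$D_\phi(p,q)=\sum_v m_v\,\phi(u_v).$$
Every symmetric $f$-divergence has this form. We do not require convexity or monotonicity of $\phi$.

We impose two normalizations. The first is $\phi(u)\ge u$. Up to scaling it is necessary, since an error at the first token alone gives $\kappa(D)\ge u/\phi(u)$. The second is $\phi(1)\le T$. It says that a complete disagreement costs no more than under the DistillSpec bound $T\cdot\mathrm{TV}$.

For $j\ge1$, define
$$r_j=\sup\{u\in(0,1]:\phi(u)<2^{-j}Tu^2\},\qquad \sup\emptyset=0 .$$
Thus $r_j$ is the largest error at which $\phi$ discounts the quadratic charge in (1) by $2^{-j}$. Finally, let
$$\Gamma(\phi)=\min_{k\in\{0,1,2,\dots\}}\Big\{k+\Big(T\sum_{j>k}r_j^2\Big)^{1/2}\Big\}.$$

**Theorem 4.3.** *Let $\phi$ be a profile with $\phi(u)\ge u$ for all $u$ and $\phi(1)\le T$. Then*
$$\tfrac18\,e^{\Gamma(\phi)/12}\le\kappa(D_\phi)\le25\,e^{16\,\Gamma(\phi)}.$$
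*The lower bound holds for every token-level loss with profile $\phi$. The upper bound extends to variable lengths in the form $1-\alpha(x)\le25e^{16\Gamma(\phi)}\frac{T}{L_p(x)}\epsilon_{D_\phi}(x)$.*

Hence $\kappa(D_\phi)$ stays bounded as $T\to\infty$ if and only if $\Gamma(\phi)$ does.

The proof is in Appendices A.3 and A.4. For the upper bound, we fit the density of thresholds to the numbers $r_j$. For the lower bound, the target moves away from the draft in stages, using the most heavily discounted errors first. The more expensive stages are reached so rarely that they add little to the loss.

**Optimality.** The next result applies to arbitrary token-level losses, symmetric or not. The loss $5\,\mathrm{TV}+33T\Delta_{1/3}$ in (5) meets its hypotheses with $A=36$.

**Corollary 4.4.** *Fix $A\ge1$ and $c>0$, and put $C=12\ln(8A)$. There is a constant $\omega$ such that the following holds for all sufficiently large $T$. Let $D$ be any token-level loss with $\kappa(D)\le1$ and $\phi(1)\le AT$. Then:*

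*(a) $\phi(u)\ge u$ for all $u$, and $\phi(u)\ge2^{-C^2-C-1}Tu^2$ for $u\ge T^{-1/2}$.*

*(b) If $\phi(u)\le Au$, then $u\le2C/\sqrt{T\ln T}$.*

*(c) Some $p,q$ with $\Delta(p,q)=c/(T\ln T)$ and $\max_vu_v=\omega/\ln T$ satisfy $D(p,q)\ge\sqrt T\,\mathrm{TV}(p,q)$.*

Part (a) shows that both terms of (5) are needed. Part (b) shows that $\eta$ has the largest possible order, including its logarithm. Given that order, part (c) shows the same for $a$.

## 5 Examples

### 5.1 Size of the improvement

Take $\theta=1/3$ and a fixed-length pair. Let $\epsilon_{\rm large}$ be the part of $\epsilon$ contributed by tokens with $u_v>\eta$. Since $\eta\le a$, we have $\Delta_\theta\le\sum_{u_v>\eta}m_vu_v^2$. So (5) implies
$$1-\alpha\le5\epsilon+33T\epsilon_{\rm large}.$$
Suppose that $\epsilon_{\rm large}\le\epsilon/T$ and that all other nonzero relative errors equal $\eta$. The errors may occur at any prefixes. The three guarantees are then as follows.

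| Guarantee | Order of the bound on $1-\alpha$ |
|---|---|
| Zhou et al. (2024) | $T\epsilon$ |
| Hellinger chain rule, Eq. (1) | $\sqrt{T/\log T}\,\epsilon$ |
| Theorem 4.1 | $\epsilon$ |

### 5.2 The transition between the two regimes

**A borderline family.** For fixed $\beta>0$, let
$$\phi_\beta(u)=\max\big\{u,\ Tu^2\,2^{-(Tu^2)^{-\beta}}\big\}.$$
Here $r_j=T^{-1/2}j^{-1/(2\beta)}$ if this number exceeds $2^j/T$, and $r_j=0$ otherwise. So $Tr_j^2=j^{-1/\beta}$ for the first $\Theta(\log T)$ indices. By Theorem 4.3, $\kappa(D_{\phi_\beta})$ is bounded when $\beta<1$, whereas $\kappa(D_{\phi_1})=\exp(\Theta(\sqrt{\log\log T}))$.

**There is no smallest valid loss.** For an integer $J\ge1$, consider the profile equal to $\max\{u,2^{-J}Tu^2\}$ for $u\le(TJ)^{-1/2}$ and to $\max\{u,Tu^2\}$ elsewhere. Each of these profiles has $\Gamma\le1$. Their pointwise infimum is at most $2\phi_1$, so its constant $\kappa$ is unbounded. This is why Theorem 4.3 gives a criterion in place of a single optimal divergence.

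## 6 Conclusion

On-policy distillation controls the rejection rate of SD with no horizon factor on the total variation loss. The horizon multiplies only the second-order error beyond an allowance of optimal order, and a sum of squares identifies the symmetric divergences that give such a guarantee.

The gain is for stochastic sampling with a draft close to its target. Under greedy decoding every $u_v$ is $0$ or $1$, and (4) reduces to its first entry. Corollary 4.4(a) shows that no token-level loss of size $O(T)$ avoids the factor $T$ for errors of constant size. Our results concern population losses, the constants are not optimized, and the lower bounds do not cover losses that also depend on the prefix, such as importance-weighted ones.

## Appendix A: Method

### A.1 A moving random threshold

Let $h$ be a probability density on $\mathbb R$ that vanishes outside $[0,b]$. Let $H$ be its distribution function, and put $h^*(z)=\sup_{z'\le z}h(z')$. For distributions $p,q$, a token $v$ and $\ell\in\mathbb R$, define
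$$B_v(\ell)=\int_{z\ge\ell}(e^{\ell-z}p_v-q_v)_+\,h(z)\,dz+\int_{z<\ell}(q_v-e^{\ell-z}p_v)_+\,h(z)\,dz .$$
The first lemma reduces a guarantee over sequences to an inequality about one step.

**Lemma A.1.** *Let $\rho\ge1$, and let $\psi$ be a token-level loss such that*
$$\sum_vB_v(\ell)\le\psi(p,q)+(1-\rho^{-1})H(\ell)\qquad\text{for all }p,q,\ell.\tag{A.1}$$
*Then every pair of models satisfies $R\le e^b\rho^T\big(S_{\mathrm{TV}}+(T-1)S_\psi\big)$.*

*Proof.* For a prefix $s$, let
$$g(s)=\int\big(e^{-z}P(s)-\rho^{|s|}Q(s)\big)_+h(z)\,dz .$$
The empty prefix has $g=0$, because $h$ is supported on $z\ge0$. We claim that, for $|s|=t-1$,
$$\sum_vg(sv)\le g(s)+\rho^tQ(s)\,\psi(p_s,q_s).\tag{A.2}$$
If $P(s)=0$ or $Q(s)=0$, then $\sum_vg(sv)=g(s)$ and the claim holds. Otherwise put $\ell=\ln\frac{P(s)}{\rho^tQ(s)}$. Applying $w_+=(-w)_++w$ on the range $z<\ell$ gives
$$\sum_vg(sv)=\rho^tQ(s)\Big[\sum_vB_v(\ell)+\int_{z<\ell}(e^{\ell-z}-1)h(z)\,dz\Big].$$
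Restricting the integral for $g(s)$ to $z<\ell$ gives
$$g(s)=\rho^tQ(s)\int(e^{\ell-z}-\rho^{-1})_+h(z)\,dz\ \ge\ \rho^tQ(s)\Big[(1-\rho^{-1})H(\ell)+\int_{z<\ell}(e^{\ell-z}-1)h(z)\,dz\Big].$$
Subtracting and using (A.1) proves (A.2). Summing (A.2) over all shorter prefixes shows that $\sum_{|s|=t}g(s)\le\rho^TS_\psi$ for each $t\le T$.

Also $g(s)\ge e^{-b}P(s)-\rho^TQ(s)$. Since $\mathrm{TV}\le1$ and $g\ge0$,
$$P(s)\,\mathrm{TV}(p_s,q_s)\le e^b\big(\rho^TQ(s)\,\mathrm{TV}(p_s,q_s)+g(s)\big).$$
Sum this over $|s|<T$. Only the lengths $1,\dots,T-1$ contribute to the sum of $g$. ∎

To check (A.1), we use three estimates.

**Lemma A.2.** *For all $p,q,\ell$:*

*(i) $\sum_vB_v(\ell)\le\mathrm{TV}(p,q)$.*

*(ii) If $u_v\ge1/2$, then $B_v(\ell)\le4m_vu_v^2$.*

*(iii) If $u_v\le1/2$, then $B_v(\ell)\le3m_vu_v^2\,h^*(\ell+8u_v/3)$.*

*Proof.* Replacing $e^{\ell-z}$ by $1$ can only increase either integrand. Hence
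$$B_v(\ell)\le(1-H(\ell))(p_v-q_v)_++H(\ell)(q_v-p_v)_+ .$$
Summing over $v$ gives (i). The same inequality gives $B_v(\ell)\le|p_v-q_v|=2m_vu_v$, which implies (ii).

For (iii), assume $m_v>0$ and drop the index $v$. Put $\sigma=(p-q)/(p+q)$, so that $|\sigma|=u$ and $\ln(p/q)=2\operatorname{artanh}\sigma$. Then $|\ln(p/q)|\le2u/(1-u^2)\le8u/3$. The integrand of $B$ vanishes unless $z$ lies between $\ell$ and $\ell+\ln(p/q)$. On that interval $h\le h^*(\ell+8u/3)$. For either sign of $\sigma$, the integral with $h$ replaced by $1$ equals
$$p-q-q\ln(p/q)=m\big[2\sigma^2-2(1-\sigma)(\operatorname{artanh}\sigma-\sigma)\big].$$
The power series of $\operatorname{artanh}$ gives $|\operatorname{artanh}\sigma-\sigma|\le u^3/(3(1-u^2))$. So the bracket is at most $2u^2+2u^3/(3(1-u))\le3u^2$. ∎

### A.2 Justification of the excess divergence

*Proof of Theorem 4.1.* First take $h$ uniform on $[0,b]$, $\rho=1$ and $\psi=\mathrm{TV}$. Lemma A.2(i) gives (A.1). Letting $b\to0$ in Lemma A.1 yields
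$$R\le T\,S_{\mathrm{TV}}.\tag{A.3}$$
With (2) and (3), this is the first bound in (4).

For the second bound, take $\rho=1+\theta/T$, $b=2\theta$, $\lambda=(\ln T)/\theta$ and
$$h(z)=c_0\,e^{-\lambda(\theta-z)_+}\qquad(0\le z\le2\theta),$$
where $c_0$ normalizes $h$. Since $h=c_0$ on an interval of length $\theta$, we have $h\le c_0\le1/\theta$. Also $h(0)=c_0/T$.

Fix $\ell$, and let $\ell'$ be the nearest point to $\ell$ in $[0,\theta]$. Then $h(\ell')=h(0)+\lambda H(\ell')$ and $H(\ell')\le H(\ell)$. Moreover $h^*(\ell+\xi)\le e^{\lambda\xi}h(\ell')$ for every $\xi\ge0$. Since $e^{8\lambda a/3}=e^{2/3}<2$,
$$h^*(\ell+8a/3)\le\min\Big\{\frac1\theta,\ \frac2{\theta T}+2\lambda H(\ell)\Big\}.\tag{A.4}$$

Let $V=\sum_{u_v\le a}m_vu_v^2$, and note that $a<1/2$. Apply Lemma A.2(iii) and split $V=(V-\eta^2)_++\min\{V,\eta^2\}$. Use the first entry of (A.4) on the first part and the second entry on the second part:
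$$\sum_{u_v\le a}B_v(\ell)\le\frac3\theta(V-\eta^2)_++\frac{6V}{\theta T}+6\lambda\eta^2H(\ell).$$
Since $V\le a\,\mathrm{TV}(p,q)$, the middle term is at most $\frac{3}{2T\ln T}\mathrm{TV}(p,q)$. Since $T\ge2\theta$,
$$6\lambda\eta^2=\frac{2\theta}{3T}\le\frac{\theta}{T+\theta}=1-\rho^{-1}.$$
For tokens with $u_v>a$, parts (ii) and (iii) of Lemma A.2 give $B_v(\ell)\le(4/\theta)m_vu_v^2$. Therefore (A.1) holds with
$$\psi=\frac{3}{2T\ln T}\,\mathrm{TV}+\frac4\theta\,\Delta_\theta .$$
As $e^b\rho^T\le e^{3\theta}$, Lemma A.1 together with (2) and (3) proves (4).

For (5), use the first bound when $T\le5$. When $T\ge6$, use the second with $\theta=1/3$, noting that $e\,(1+\frac{3}{2\ln6})<5$ and $12e<33$. Then average over $x$. ∎

### A.3 Sufficiency of the criterion

The numbers $r_j$ are nonincreasing. Because $\phi(u)\ge u$,
$$r_j>0\quad\text{implies}\quad2^j<T.\tag{A.5}$$

**Lemma A.3.** *Let $0\le J\le T$ and $1/2\ge\tau_1\ge\dots\ge\tau_J>0$. Put $K=T\sum_j\tau_j^2$, $N(u)=\#\{j:u\le\tau_j\}$ and*
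$$\psi(p,q)=4\sum_vm_vu_v^2\,2^{-N(u_v)}.$$
*Then $R\le e^{1+16\sqrt K}(S_{\mathrm{TV}}+TS_\psi)$.*

*Proof.* If $J=0$, apply Lemmas A.1 and A.2 with $\rho=1$ and $h$ uniform on $[0,1]$. Otherwise let $\rho=1+4\sqrt K/T$ and $\delta=1-\rho^{-1}$, so that $1/\delta=1+T/(4\sqrt K)$.

Partition $[0,b)$ into left-closed, right-open intervals $I_0,\dots,I_{J+1}$, numbered from right to left, with lengths
$$w_0=1,\qquad w_j=3\tau_j+12\tau_{j-1}^2/\delta\quad(1\le j\le J+1).$$
In this formula $\tau_0=\tau_{J+1}=0$. Set $h=c_02^{-j}$ on $I_j$. The normalizing constant satisfies $c_0\le1$ because $w_0=1$. Using $\tau_j\le1/2$ and $\sum_j\tau_j\le\sqrt{JK/T}\le\sqrt K$, we get
$$b=1+\sum_j(3\tau_j+12\tau_j^2)+3\sqrt K\le1+12\sqrt K .$$
Thus $e^b\rho^T\le e^{1+16\sqrt K}$, and it remains to verify (A.1).

Fix $\ell$. Let $i\in\{1,\dots,J+1\}$ be the index with $\ell\in I_i$. If $\ell$ lies to the right of $I_1$, take $i=1$. If $\ell<0$, take $i=J+1$. We sort the tokens by $N=N(u_v)$.

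- **$N=0$.** Lemma A.2 and $h\le1$ give $B_v(\ell)\le4m_vu_v^2$.
- **$1\le N<i$.** The point $\ell$ lies to the left of $I_N$, and $8u_v/3\le3\tau_N\le w_N$. Hence $h^*(\ell+8u_v/3)\le2^{-N}$, and $B_v(\ell)\le3m_vu_v^22^{-N}$.
- **$N\ge i$.** This case requires $i\le J$, and it gives $u_v\le\tau_i$. We claim that $h^*(\ell+8u_v/3)\le c_02^{1-i}$. For $i=1$ this is immediate. For $i\ge2$, the point $\ell$ lies to the left of $I_{i-1}$ and $8u_v/3\le3\tau_{i-1}\le w_{i-1}$, which proves it. Since $\sum_vm_v=1$, these tokens together contribute at most
$$3\tau_i^2c_02^{1-i}\le\delta\,w_{i+1}c_02^{-i-1}\le\delta H(\ell).$$
The last step holds because $I_{i+1}$ lies to the left of $\ell$.

Adding the three cases gives (A.1). ∎

*Proof of the upper bound in Theorem 4.3.* Let $k$ attain the minimum defining $\Gamma=\Gamma(\phi)$, and put $K=T\sum_{j>k}r_j^2$. Note that $\mathrm{TV}\le D_\phi$.

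If $r_{k+1}>1/2$, then $T\le e^{\sqrt T}\le e^{2\sqrt K}$, so (A.3) gives $R\le e^{2\Gamma}S_{D_\phi}$.

Otherwise apply Lemma A.3 to the nonzero numbers $\tau_j=r_{k+j}$. By (A.5), there are at most $T$ of them. Every $u>0$ satisfies $u>r_{k+N(u)+1}$, and hence $\phi(u)\ge2^{-k-N(u)-1}Tu^2$. It follows that $T\psi\le8\cdot2^kD_\phi$. Therefore
$$R\le e^{1+16\sqrt K}(1+8\cdot2^k)S_{D_\phi}\le25e^{16\Gamma}S_{D_\phi}.$$
In both cases, (2) and (3) finish the proof. ∎

### A.4 Necessity of the criterion

The remaining constructions use two kinds of continuation. The models *agree* after a prefix if both emit $0$ from then on. In a *trap* at a prefix $s$, the target emits $1$ and the draft emits $0$ as long as every token after $s$ has been $1$. After any other token they agree. The draft leaves a trap at once, while the target never does. So a trap contributes
$$(T-|s|)P(s)\ \text{ to }R,\qquad \phi(1)Q(s)\ \text{ to }S_D.\tag{A.6}$$

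*Proof of the lower bound in Theorem 4.3.* Let $D$ have profile $\phi$, and assume $\kappa=\kappa(D)<\infty$. Then $R\le\kappa S_D$ for all fixed-length pairs. A trap at the empty prefix shows that $\kappa\ge1$. Put
$$\Lambda=\ln(8\kappa)>2,\qquad k=\big\lceil\log_2\big(128\kappa(\Lambda^2+1)\big)\big\rceil .$$
Since $\Lambda^2+1\le e^\Lambda$, we have $k\le5+2\Lambda/\ln2\le5.5\Lambda$. We will show that
$$T\sum_{j>k}r_j^2<40\Lambda^2.\tag{A.7}$$
This gives $\Gamma(\phi)\le12\Lambda$, which is the desired bound. Suppose that (A.7) fails.

**Parameters.** Put $j_i=k+1+5i$, and let $i=0,\dots,M-1$ be the indices with $r_{j_i}>0$. Choose $u_i\in[r_{j_i}/\sqrt2,1]$ with $\phi(u_i)<2^{-j_i}Tu_i^2$. By monotonicity of the $r_j$,
$$U:=\sum_iu_i^2\ge\frac1{10}\sum_{j>k}r_j^2\ge\frac{4\Lambda^2}{T}.$$
Set $n_i=\lceil\Lambda^2u_i^2/U^2\rceil$. By (A.5), $T>2^{j_{M-1}}\ge2^{5M-3}\ge4M$. Consequently
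$$\sum_in_i\le\frac{\Lambda^2}{U}+M\le\frac T2,\qquad\sum_iu_i\sqrt{n_i}\ge\Lambda,\qquad n_iu_i^2\le\Lambda^2+1 .$$

**Models.** Run stages in the order $i=M-1,\dots,0$. Stage $i$ consists of $n_i$ tokens with next-token distributions $(p^{u_i},q^{u_i})$. It is *passed* if its ones outnumber its zeros by at least $\sqrt{n_i}/2$. After a failed stage the models agree. After stage $0$ is passed they enter a trap. Let $G_i$ be the event that stage $i$ is reached, and let $G$ be the event that the trap is reached.

**Probabilities.** A sum $W$ of $n$ independent uniform signs has $\mathbb EW^2=n$ and $\mathbb EW^4\le3n^2$. The Paley–Zygmund inequality gives $\Pr(W^2\ge n/4)\ge(3/4)^2/3$. By symmetry, $\Pr(W\ge\sqrt n/2)\ge3/32$. The target favors token $1$, so it passes each stage with probability at least $1/16$.

Passing stage $i$ raises $\ln(P/Q)$ by at least $\frac{\sqrt{n_i}}2\ln\frac{1+u_i}{1-u_i}\ge u_i\sqrt{n_i}$. (If $u_i=1$, the draft never passes the stage.) Hence
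$$Q(G_i)\le P(G_i)\le16^{i+1}P(G),\qquad Q(G)\le e^{-\Lambda}P(G),\qquad P(G)>0 .$$

**Comparison.** By (A.6), $R\ge TP(G)/2$. On the other hand,
$$\begin{aligned}S_D&=\sum_iQ(G_i)\,n_i\,\phi(u_i)+Q(G)\phi(1)\\&\le TP(G)\Big[(\Lambda^2+1)\sum_{i\ge0}16^{i+1}2^{-k-1-5i}+e^{-\Lambda}\Big]\\&=TP(G)\big[16(\Lambda^2+1)2^{-k}+e^{-\Lambda}\big]\ \le\ \frac{TP(G)}{4\kappa}.\end{aligned}$$
This contradicts $R\le\kappa S_D$ and proves (A.7). ∎

### A.5 Sharpness of the bounds

*Proof of Corollary 4.4.* Use $(p^u,q^u)$ at the first token and let the models agree afterwards. This gives $\phi(u)\ge u$.

The loss $D'=\max\{\mathrm{TV},D/A\}$ has $\kappa(D')\le A$. Its profile $\phi'(u)=\max\{u,\phi(u)/A\}$ is at most $\phi(u)$ and meets the hypotheses of Theorem 4.3. So $\Gamma(\phi')\le C$. With $r_j$ defined from $\phi'$, there is therefore a $k\le C$ with $T\sum_{j>k}r_j^2\le C^2$.

(a) Let $i=\lfloor C^2\rfloor+1$. Monotonicity gives $iTr_{k+i}^2\le C^2$, so $r_{k+i}<T^{-1/2}$. Thus $\phi(u)\ge\phi'(u)\ge2^{-k-i}Tu^2$ whenever $u\ge T^{-1/2}$.

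(b) We may assume $u\ge1/\sqrt{T\ln T}$. If $\phi(u)\le Au$, then $\phi'(u)=u$, so $r_j\ge u$ for every $j<\log_2(Tu)$. At least $\log_2(Tu)-C-1$ of these indices exceed $k$. For large $T$, this number is at least $\frac12\ln T$. Hence $\frac12Tu^2\ln T\le C^2$.

(c) Let $u=\omega/\ln T$ and $\nu=c\ln T/(\omega^2T)$. Let $p$ equal $p^u$ with probability $\nu$ and token $2$ otherwise, and define $q$ from $q^u$ in the same way. Then $\max_vu_v=u$, $\Delta(p,q)=c/(T\ln T)$ and $\mathrm{TV}(p,q)=c/(\omega T)$.

Use $(p,q)$ for the first $n=\lfloor T/2\rfloor$ tokens. Let $G$ be the event that they contain no zeros and exactly $M=\lceil\ln(4A)/(2u)\rceil$ ones. The models enter a trap on $G$ and agree otherwise. We have $Q(G)\le e^{-2uM}P(G)\le P(G)/(4A)$, and so
$$\tfrac T2P(G)\le R\le S_D\le\tfrac T2D(p,q)+\tfrac T4P(G).$$
Thus $D(p,q)\ge P(G)/2$. For fixed $\omega$, as $T\to\infty$,
$$P(G)\ge\binom nM\Big(\frac\nu2\Big)^M(1-\nu)^n\ge\Big(\frac{n\nu}{2M}\Big)^M(1-\nu)^n=T^{-\zeta+o(1)},$$
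where
$$\zeta=\frac{\ln(4A)}{2\omega}\ln\frac{2\omega\ln(4A)}{c}+\frac{c}{2\omega^2}.$$
Choose $\omega$ so large that $\zeta<1/4$. Then $D(p,q)/\mathrm{TV}(p,q)\ge\sqrt T$ for all large $T$. ∎

*Proof of Proposition 4.2.* (a) The draft's first token is $0$. The target's first token is $1$ with probability $T\epsilon$ and $0$ otherwise. The models agree after $0$ and enter a trap after $1$. Then $S_{\mathrm{TV}}=T\epsilon$ and $R=T^2\epsilon$, so the on-policy loss is $\epsilon$ and $1-\alpha=T\epsilon$.

(b) Take an input $x_1$ of probability $1/T$ and an input $x_2$ of probability $1-1/T$. On $x_2$ the models agree from the start. On $x_1$, both begin with token $0$ with probability $1/(T-1)$ and with EOS otherwise. After $0$ they enter a trap. For $x_1$ this gives $R=1$, $L_p(x_1)=2$ and $\epsilon(x_1)=1/(T(T-1))$. Hence $\mathbb E_x[1-\alpha(x)]=1/(2T)$, while for $T\ge4$,
$$T\,\mathbb E_x\Big[\frac{T}{L_p(x)}\Big]\epsilon=\frac{3/2-1/T}{T(T-1)}<\frac1{2T}.\qquad∎$$
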